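# Lower bounds for testing the linear separability of *m* classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Tajine and Elizondo call $m$ classes linearly separable (LS) if equally spaced parallel hyperplanes separate them in some order. This property is the stopping test of their $m$-class recursive deterministic perceptron, and they decide it by solving $m!$ two-class problems. We study how far this enumeration can be improved, both for LS and for parallel separability (PS), in which the spacing is free.

We first construct classes of polynomial size on which no convex relaxation of the class positions can exclude two orders at once. We then prove that, in unrestricted dimension, both problems are equivalent to circuit satisfiability with $\log_2 m!+O(\log m)$ inputs. Hence they are NP-complete, any superpolynomial saving over $m!$ would prove NEXP $\not\subseteq$ P/poly, and a saving of $(m!)^{\varepsilon}$ would refute the strong exponential time hypothesis (SETH).

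In dimension $d\le m$, it suffices to try $(em^2/d)^d$ orders. Under SETH, and allowing a fixed polynomial factor in the input length, we prove that the exponent of this bound is asymptotically optimal for PS as $d$ grows, and for LS when $d=m^{1-o(1)}$. For LS in smaller dimensions, we determine the exponent up to a constant factor.

*Keywords:* Linear separability; Multilevel neuron; Recursive deterministic perceptron; NP-completeness; Exhaustive search; Lower bounds

## 1. Introduction

A single linear program decides whether one neuron can separate two classes. With $m$ classes and a neuron with $m$ output levels, we must also decide which class receives which level. Tajine and Elizondo (1998, Sections 4.1 and 6) try all $m!$ orders. Their algorithm for growing an $m$-class recursive deterministic perceptron (RDP) tests this separability before adding each neuron. We ask whether the enumeration can be avoided.

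A natural remedy is to build the order gradually and abandon any partial choice that is already infeasible. A small example shows how this can fail. Take as classes the vertices of three regular octagons of inradius $1/4$, centred at $(-1/2,0)$, $(1/2,0)$ and $(0,\sqrt3/2)$. On any line, the octagons project to intervals of length at least $1/2$ whose centres are at most 1 apart. So no order works. Yet $g(x_1,x_2)=\sqrt3\,x_2+1$ sends the first two classes into $(1/2,3/2)$ and the third into $(2,3)$. The partial choice "the third class comes last" therefore cannot be rejected, and the same holds for the other two classes.

We prove three results.

- This phenomenon occurs for every $m\ge3$, with polynomially many points. Each convex relaxation of the class positions that covers two orders is feasible, although no order is (Theorem 7).
- In unrestricted dimension, any search over $m!$ candidates that can be checked in polynomial time can be written as a separability question for $m+3$ classes. Improving the enumeration is thus equivalent to improving exhaustive search for general Boolean circuits (Theorems 9 and 10).
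- In dimension $d\le m$, with $d$ large and up to a fixed polynomial in the input length, SETH excludes time $(m^2/d)^{(1-\varepsilon)d}$ for free spacing and $\max(d,m/d)^{(1-\varepsilon)d}$ for equal spacing (Theorem 12). The first bound matches the upper bound, and so does the second when $d=m^{1-o(1)}$.

Learning a multilevel neuron with a known order was studied by Obradović and Parberry (1994). Ngom et al. (2000) allow an unknown order and search among permutations. Cover (1967) counted the orders that linear forms can induce on a point set, and this count gives our upper bound. We know of no earlier lower bound for either problem considered here.

Several neighbouring problems are known to be hard. Separating two classes by two hyperplanes is NP-complete (Megiddo, 1988) and W[1]-hard with respect to the dimension (Giannopoulos et al., 2009). The closest problem is linear regression with shuffled responses, which is NP-hard (Hsu et al., 2017; Pananjady et al., 2018). These results do not give factorial lower bounds.

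For some combinatorial problems on permutations, the exponential time hypothesis gives bounds of the form $2^{\Omega(m\log m)}$ (Cygan et al., 2017; Lokshtanov et al., 2018). Such bounds leave the constant in the exponent undetermined. Our equivalence loses only a polynomial factor.

Section 2 contains the definitions, the upper bound and a tool for building instances. Section 3 treats unrestricted dimension, and Section 4 treats restricted dimension. Section 5 discusses what remains open. All proofs are in Appendix A.

## 2. Background

### 2.1. Preliminaries

We write $CH$ for the convex hull, $|\cdot|$ for the Euclidean norm and $\log$ for $\log_2$. A class is a finite nonempty subset of $\mathbb R^d$. Algorithms are deterministic. Their inputs have rational coordinates, and $N$ is the input length in bits. For a Boolean circuit, $n$ is the number of inputs and $S\ge n$ is the size. A function is superpolynomial if it eventually exceeds every polynomial.

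SETH (Impagliazzo and Paturi, 2001) is the following hypothesis: for every $\varepsilon>0$ there is $k$ such that satisfiability of $k$-CNF formulas in $n$ variables cannot be decided in time $O(2^{(1-\varepsilon)n})$.

Besides the polynomial solvability of linear programs, we use two published theorems.

- **(F)** (Figiel et al., 1977). For $0<\eta<1/2$ there is a linear map $U:\mathbb R^m\to\mathbb R^L$, with $L=O(m\eta^{-3})$, such that $(1-\eta)|x|\le\|Ux\|_1\le|x|$ for all $x$.
- **(W)** (Williams, 2013). If circuit satisfiability can be decided in time $2^nS^{O(1)}/f(n)$ for a superpolynomial $f$, then NEXP $\not\subseteq$ P/poly.

### 2.2. Definitions and basic properties

#### 2.2.1. Two notions of separability

**Definition 1.** *Classes $X_1,\dots,X_m$ are LS if there are an affine function $g$ and a permutation $\pi$ of $\{1,\dots,m\}$ such that*
$$\pi(i)-1<g(x)<\pi(i)\qquad(x\in X_i,\ 1\le i\le m).$$
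*They are PS if there is a linear function $g$ for which the intervals $CH(g(X_i))$ are pairwise disjoint.*

We call $\pi$ an order. The first notion is Definition 20 of Tajine and Elizondo, normalized by their Proposition 19. The second is their Definition 17 with the thresholds left free. LS implies PS. Classes with a common point are never PS, so requiring disjoint classes would not change the difficulty of either problem.

The next bound is the algorithmic form of Cover's count.

**Proposition 2.** *LS and PS can be decided in time $m!\,N^{O(1)}$. If $d\le m$, they can also be decided in time $(em^2/d)^dN^{O(1)}$.*

#### 2.2.2. Systems of moving intervals

It is convenient to regard the weights as variables and each class as an interval that moves with them.

**Definition 3.** *A system in $r$ variables consists of finite nonempty sets $F_1,\dots,F_M$ of rational affine functions on $\mathbb R^r$, together with finitely many strict rational affine inequalities, called side conditions. The side conditions include upper and lower bounds on every variable. Put $I_i(z)=CH\{\varphi(z):\varphi\in F_i\}$. A point $z$ is:*

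- *admissible if it satisfies the side conditions and every $I_i(z)$ lies in $(0,M)$;*
- *separating if it is admissible and the $I_i(z)$ are pairwise disjoint;*
- *regular if it is admissible and each of $(0,1),\dots,(M-1,M)$ contains one $I_i(z)$;*
- *$\tau$-regular if it is separating and no $I_i(z)$ contains an interval $[b-\tau,b+\tau]$ with $b\in\mathbb Z$.*

**Proposition 4.** *Given a system, a rational $0<\tau<1/4$, and integers $m\ge M+3$ and $d\ge r+1$, we can construct $m$ classes in $\mathbb R^d$ such that:*

*(a) they are PS if and only if the system has a separating point;*

*(b) they are LS if the system has a regular point;*

*(c) if they are LS, the system has a $\tau$-regular point.*

*The time is polynomial in $m$, $d$ and the lengths of the system and of $\tau$.*

#### 2.2.3. Representing integers

Fix integers $s,G,J$ and put $D=sG$. We consider lists $v=(v_1,\dots,v_G)$ of blocks $v_h\in\{0,\dots,J\}^s$. Our systems come with affine maps $x_h(z)\in\mathbb R^s$ and $y_h(z)\in\mathbb R$.

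**Definition 5.** *A point $z$ $\delta$-represents $v$ if $\|x_h(z)-v_h\|_\infty\le\delta$ and $\bigl|y_h(z)-|v_h|^2\bigr|\le\delta$ for all $h$.*

For $c\in\{0,\dots,J\}^s$, define the affine function $\Delta_{h,c}=y_h-2c^{\mathrm T}x_h+|c|^2$. If $z$ $\delta$-represents $v$, then
$$\bigl|\Delta_{h,c}(z)-|v_h-c|^2\bigr|\le(1+2sJ)\delta. \tag{1}$$
For small $\delta$, a linear inequality can therefore express $v_h\ne c$. This is the usual lifting to a paraboloid (Edelsbrunner and Seidel, 1986). The difficulty is to force $z$ near the lifted integer points while using few classes and few variables.

## 3. Lower bounds in unrestricted dimension

### 3.1. Classes on which the enumeration cannot be pruned

**Definition 6.** *A test is a convex set $K\subseteq\mathbb R^{2m}$. It succeeds if there are an affine $g$ and a point $(\alpha_i,\beta_i)_{i\le m}\in K$ such that $\alpha_i<g<\beta_i$ on each $X_i$. It covers the order $\pi$ if $(\pi(i)-1,\pi(i))_{i\le m}\in K$.*

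A test that fails excludes every order that it covers. Tests can fix the levels of some classes, confine classes to ranges of levels, or impose any partial order on them.

**Theorem 7.** *For every $m\ge3$ there are $m$ classes, with $m^{O(1)}$ points in dimension $m^{O(1)}$, which are not PS and for which every test covering two different orders succeeds.*

**Remarks:**

- Excluding all orders takes $m!$ failing tests. The symmetry $g\mapsto m-g$ lets an algorithm skip half of them.
- The theorem is unconditional. It concerns restrictions on the positions of the classes, and does not cover branching on the weights.
- The proof uses midpoints, as in lower bounds for integer programming (Kaibel and Weltge, 2015; Dey et al., 2023).

### 3.2. Equivalence with circuit satisfiability

Intervals of length almost 1 can be packed into $(0,D)$ only near integer positions. Moreover, all permutations have the same sum of squares. These two facts give our first system.

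**Proposition 8.** *Let $J=D-1$ and let $0<\delta\le1$ be rational. There is a system with $D+G$ variables and $D$ sets such that:*

- *every separating point $\delta$-represents a permutation of $(0,\dots,D-1)$;*
- *every such permutation is $0$-represented by a regular point.*

*It can be built in time polynomial in $D^s$ and the length of $\delta$.*

**Theorem 9.** *Given a Boolean circuit $\Phi$ whose input is a $D\times D$ matrix, we can construct in polynomial time $D+3$ classes which are LS if $\Phi$ accepts some permutation matrix, and are not PS otherwise.*

**Theorem 10.** *Let $\mathcal P$ be the problem of deciding LS, or that of deciding PS, in unrestricted dimension.*

*(a) Satisfiability of circuits with $n$ inputs reduces in polynomial time to $\mathcal P$ with $2^n\le m!\le m^42^n$. Conversely, $\mathcal P$ reduces in polynomial time to satisfiability of circuits with $\lceil\log m!\rceil$ inputs. In particular, $\mathcal P$ is NP-complete.*

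*(b) For $0<\varepsilon<1$, $\mathcal P$ can be solved in time $(m!)^{1-\varepsilon}N^{O(1)}$ if and only if circuit satisfiability can be solved in time $2^{(1-\varepsilon)n}S^{O(1)}$. SETH excludes both.*

*(c) $\mathcal P$ can be solved in time $m!\,N^{O(1)}/f(m)$ for some superpolynomial $f$ if and only if circuit satisfiability can be solved in time $2^nS^{O(1)}/f'(n)$ for some superpolynomial $f'$. Either statement implies NEXP $\not\subseteq$ P/poly.*

**Remark:** By the gap in Theorem 9, the hardness statements hold for every notion of separability that lies between LS and PS. One example is equal spacing with the two outer levels unbounded.

## 4. Lower bounds in restricted dimension

### 4.1. Systems with few variables

When $d$ is much smaller than $m$, each variable must carry more information than one entry of a permutation of length $d$. Let $V$ be the set of lists $v$ in which the entries of every block sum to $J$.

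**Proposition 11.** *Let $s\ge2$, $J\ge1$, and let $0<\delta\le1$ be rational. The following systems in $D$ variables can be built in time polynomial in $D$, $J$ and the length of $\delta$.*

*(a) If $J=AB$ for positive integers $A,B$, a system with $DA+B+1$ sets. Every separating point $\delta$-represents a member of $V$, and every member of $V$ is $\delta$-represented by a separating point.*

*(b) A system with $D(J+1)$ sets, together with a rational $0<\tau<1/4$. Every $\tau$-regular point $\delta$-represents a member of $V$, and every member of $V$ is $\delta$-represented by a regular point.*

In (a), each variable moves a comb of $A$ points past $B+1$ fixed intervals, which leaves it $AB+1$ narrow ranges of positions. In (b), each variable moves one point along a row of classes, which make room for it by crossing thresholds. In both systems the allowed positions are slightly uneven. The sum of a block then reveals its squared norm without an extra variable.

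### 4.2. The lower bound

A *dimension function* is a function $d(m)$, computable in time polynomial in $m$, with $d(1)=1$ and $d(m+1)-d(m)\in\{0,1\}$. Examples are $\min(m,d_0)$, $\lceil m^\alpha\rceil$ and $\lceil\lambda m\rceil$, for rational $\alpha,\lambda\in(0,1]$.

**Theorem 12.** *Assume SETH. For all $0<\varepsilon<1$ and $C\ge1$ there is $d_0$ with the following property. Let $d=d(m)$ be a dimension function that reaches $d_0$. For inputs consisting of $m$ classes in $\mathbb R^{d(m)}$:*

*(a) PS cannot be decided in time $O\bigl((m^2/d)^{(1-\varepsilon)d}N^C\bigr)$;*

*(b) LS cannot be decided in time $O\bigl(\max(d,m/d)^{(1-\varepsilon)d}N^C\bigr)$.*

**Table 1.** Running times, omitting factors polynomial in $N$. In the last row, $d$ is large in terms of $\varepsilon$ and the degree of the omitted factor.

| Dimension | Sufficient for both | Excluded for PS by SETH | Excluded for LS by SETH |
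|---|---|---|---|
| unrestricted | $m!$ | $(m!)^{1-\varepsilon}$ | $(m!)^{1-\varepsilon}$ |
| $\lceil\lambda m\rceil$ | $(m!)^{\lambda+o(1)}$ | $(m!)^{\lambda-\varepsilon}$ | $(m!)^{\lambda-\varepsilon}$ |
| $\lceil m^\alpha\rceil$ | $m^{(2-\alpha+o(1))d}$ | $m^{(2-\alpha-\varepsilon)d}$ | $m^{(\max(\alpha,1-\alpha)-\varepsilon)d}$ |
| fixed | $m^{2d}$ | $m^{(2-\varepsilon)d}$ | $m^{(1-\varepsilon)d}$ |

## 5. Discussion and concluding remarks

In unrestricted dimension, the enumeration of Tajine and Elizondo can be improved by a superpolynomial factor exactly when exhaustive search for circuits can. Their $m$-class growing algorithm (their Table 5) starts by testing LS, so it inherits our lower bounds. The bounds do not apply to a growing method that omits this test and accepts some unnecessary neurons.

Two questions remain open.

- For equal spacing and $d\le m^{1-\Omega(1)}$, our exponents differ by a constant factor, which is asymptotically at most 3. In fixed dimension, we do not know whether LS is easier than PS.
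- Our reductions put polynomially many points in one class, and in Theorem 12 the degree of this polynomial depends on $\varepsilon$. The sharp bounds therefore concern the number of classes, and not the total number of points. We do not know whether factorial time is needed when every class has bounded size.

## Appendix A

**Proof of Proposition 2:**

For a given order, each problem is a system of strict linear inequalities. This gives the first bound.

For the second, let $\mathcal L_j$ be the list of orders in which a linear form can separate $X_1,\dots,X_j$. We obtain $\mathcal L_{j+1}$ by inserting $X_{j+1}$ in every position of every member of $\mathcal L_j$ and testing the result.

Choose $p_i\in X_i$. We may assume that these points are distinct, since otherwise the answer is no. Different members of $\mathcal L_j$ have weight vectors in different regions of the arrangement of hyperplanes $w^{\mathrm T}(p_i-p_{i'})=0$. There are at most $\sum_{i\le d}\binom{m^2}{i}\le(em^2/d)^d$ regions. The classes are PS exactly when $\mathcal L_m$ is nonempty. For LS, test each member of $\mathcal L_m$ with equal spacing. □

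**Proof of Proposition 4:**

We first reduce to $m=M+3$ and $d=r+1$. Record the requirements $I_i(z)\subset(0,M)$ as side conditions. Then add constant sets $\{M+\frac12\},\{M+\frac32\},\dots$ and unused bounded variables as needed. This does not affect the existence of separating, regular or $\tau$-regular points.

Write admissibility as $\psi_1(z)>0,\dots,\psi_q(z)>0$, with each $\psi_j$ affine. Using the bounds on the variables, scale these functions so that $\psi_j<1/2$ at admissible points. Identify an affine function with its coefficient vector in $\mathbb R^{r+1}$, constant term first. The classes are $F_1,\dots,F_M$ and
$$Y_1=\{-2+\tau,\,-1-\tau,\,-1-\psi_1,\dots,-1-\psi_q\},$$
$$Y_2=\{-1\},\qquad Y_3=\{M+\tau,\,M+1-\tau\}.$$
The weight vector $(1,z)$ evaluates each function at $z$. At an admissible $z$, it sends $Y_1$ into $(-2,-1)$, $Y_2$ to $-1$, the $F_i$ into $(0,M)$, and $Y_3$ into $(M,M+1)$.

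(a) By the last observation, a separating point makes the classes PS. Conversely, let $(w_0,w)$ separate them. Then $w_0\ne0$, because otherwise all constant functions would be sent to 0. Dividing by $w_0$ preserves disjointness, so we may take the weight vector to be $(1,z)$. The interval of $Y_1$ contains $-2+\tau$ and avoids $-1$. Hence all $\psi_j(z)>0$, and $z$ is separating.

(b) At a regular point, use evaluation plus the constant $2+\xi$, for a sufficiently small $\xi>0$.

(c) Normalize as in (a), obtaining a separating point $z$. The thresholds become an arithmetic sequence, which we list increasingly as $a_{-2}<\dots<a_{M+1}$. The class $Y_1$ is lowest and $Y_3$ is highest, so
$$a_{-2}<-2+\tau,\quad a_{-1}>-1-\tau,\quad a_M<M+\tau,\quad a_{M+1}>M+1-\tau.$$
The function $b\mapsto a_b-b$ is affine. It is below $\tau$ at $-2$ and $M$, and above $-\tau$ at $-1$ and $M+1$. Thus $|a_b-b|<\tau$ for $0\le b\le M$. Each $I_i(z)$ lies in $(0,M)$ and contains no threshold, so $z$ is $\tau$-regular. □

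**Proof of Theorem 7:**

Put $\eta=m^{-3}$ and
$$R^2=\sum_{j=1}^m\Bigl(j-\frac{m+1}2\Bigr)^2=\frac{m^3-m}{12}.$$
Take $U$ from (F). The convex set $Z=U^{\mathrm T}[-1,1]^L$ has support function $\|Ux\|_1$. It therefore contains the ball of radius $1-\eta$ about the origin and lies in the unit ball.

Let $u_1,\dots,u_m$ be the columns of $U$, and let $e_1,\dots,e_L$ be the standard basis of $\mathbb R^L$. Define
$$X_i=\{u_i\pm e_l/(2R):1\le l\le L\}.$$
A weight vector $w$ sends $CH(X_i)$ to the closed interval with centre $c_i=(U^{\mathrm T}w)_i$ and length $\|w\|_\infty/R$.

Suppose that these intervals are disjoint. Then $w\ne0$, and we scale it to have $\|w\|_\infty=R$. This gives $|c|\le R$. The intervals now have length 1, so consecutive centres differ by more than 1. Hence
$$m|c|^2\ge\sum_{i<j}(c_i-c_j)^2>\sum_{i<j}(i-j)^2=mR^2,$$
a contradiction. The classes are not PS.

Now let $K$ cover two different orders $\pi$ and $\sigma$. Put $c_i=(\pi(i)+\sigma(i))/2-(m+1)/2$. By the parallelogram identity, and since $2\eta R^2\le1/6$,
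$$|c|^2=R^2-\frac14\sum_i(\pi(i)-\sigma(i))^2\le R^2-\frac12<(1-\eta)^2R^2.$$
So $c=U^{\mathrm T}w$ for some $w$ with $\|w\|_\infty<R$. The function $g(x)=w^{\mathrm T}x+m/2$ sends $X_i$ into
$$\Bigl(\frac{\pi(i)+\sigma(i)}2-1,\ \frac{\pi(i)+\sigma(i)}2\Bigr).$$
The vector of these endpoints lies in $K$ by convexity, so the test succeeds. □

**Proof of Proposition 8:**

The variables are $t_1,\dots,t_D\in(-1,D)$ and $y_1,\dots,y_G\in(-1,D^3)$. The $t_i$ are grouped into the blocks $x_1,\dots,x_G$. Put $\gamma=\delta/(5D^3)$ and $F_i=\{t_i+\gamma,\ t_i+1-\gamma\}$. The remaining side conditions are
$$\Delta_{h,c}>-\gamma\ \text{ for all }h,c,\qquad \sum_hy_h<\sum_{j=0}^{D-1}j^2+\gamma. \tag{2}$$
For a permutation $v$, the point given by $x_h=v_h$ and $y_h=|v_h|^2$ is regular.

At a separating point, all $t_i$ lie in $(-\gamma,D-1+\gamma)$, and any two differ by more than $1-2\gamma$. Rank them from 0 to $D-1$. Counting from each end shows that the variable of rank $j$ is within $2D\gamma\le\delta$ of $j$. Let $v$ be the list of ranks.

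Taking $c=v_h$ in (2) gives
$$y_h-|v_h|^2>-\gamma+2v_h^{\mathrm T}(x_h-v_h)\ge-5sD^2\gamma\ge-\delta.$$
Since $v$ is a permutation, the last inequality of (2) says that $\sum_h(y_h-|v_h|^2)<\gamma$. Each term of this sum is therefore less than $\gamma+5(G-1)sD^2\gamma\le\delta$. So the point $\delta$-represents $v$. □

**Proof of Theorem 9:**

We may assume that $\Phi$ consists of at most $S$ two-input NAND gates. Apply Proposition 8 with $s=1$ and $\delta=3^{-S}/(10D)$. Add variables $p_{ij}\in(-\delta,2)$, for $1\le i\le D$ and $0\le j<D$, with side conditions
$$p_{ij}>1-\Delta_{i,j}-\delta,\qquad\sum_jp_{ij}<1+\delta.$$

We simulate the gates by inequalities in the usual way (Dobkin et al., 1979). For each gate whose inputs have variables $a$ and $b$, add a variable $q\in(-1,1+\delta)$ with
$$q>1-a-\delta,\qquad q>1-b-\delta,\qquad q<2-a-b+\delta.$$
Require the output variable to exceed $1/2$. The system still has only $D$ sets.

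Suppose that $\Phi$ accepts the matrix of a permutation $v$. Take the regular point that $0$-represents $v$, and give all new variables their exact Boolean values. All side conditions hold, so this point is regular.

Conversely, a separating point $\delta$-represents a permutation $v$. By (1), $p_{i,v_i}>1-3D\delta$. The row sums and the lower bounds $p_{ij}>-\delta$ then put every $p_{ij}$ within $4D\delta$ of the corresponding entry of the matrix of $v$.

If the inputs of a gate are within $\rho\ge\delta$ of Boolean values, its variable is within $2\rho+\delta\le3\rho$ of their NAND. The error at the output is thus at most $3^S\cdot4D\delta<1/2$, so $\Phi$ accepts. Proposition 4(a,b), with $\tau=1/8$, gives the required classes. All numbers have polynomial length. □

**Proof of Theorem 10:**

(a) Given a circuit with $n$ inputs, let $D$ be least such that $D!\ge2^n$. Precede the circuit by one of polynomial size that computes the $n$ lowest bits of the lexicographic rank of a permutation from its matrix. Every string of $n$ bits arises in this way. Theorem 9 gives an equivalent instance with $m=D+3$. Since $D!<D\,2^n$, we have $2^n\le m!\le m^42^n$.

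Conversely, a given order can be tested in polynomial time. We can therefore build a circuit of size $N^{O(1)}$ that reads the rank of an order and performs this test.

(b), (c) In both reductions, $m-4\le n\le m^2$, and $m!$ and $2^n$ agree up to a polynomial factor. Substituting into the running times proves the two equivalences. A $k$-CNF formula is a circuit of size $O(n^k)$, which gives the assertion about SETH. The last assertion is (W). □

**Proof of Proposition 11:**

*1. The allowed positions.* Put
$$\eta=\frac{\delta}{8sJ^3},\qquad\gamma=\eta^2,\qquad\theta_j=\frac{(1+\eta)^j-1}{\eta}.$$
Consecutive $\theta_j$ differ by at least 1. For $0\le j\le J$, the binomial theorem gives
$$0\le\theta_j-j\le\eta J^2,\qquad 0\le\theta_j-j-\eta\binom j2\le\eta^2J^3. \tag{3}$$
In both systems, the variables are the entries $x_{h,i}$ of the blocks, with side conditions
$$-\gamma<x_{h,i}<\theta_J+\gamma,\qquad\Bigl|\sum_ix_{h,i}-J\Bigr|<\frac12. \tag{4}$$
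Define $y_h=J+\frac2\eta\bigl(\sum_ix_{h,i}-J\bigr)$.

Say that a point is *near* a list $v$ if $|x_{h,i}-\theta_{v_{h,i}}|\le2\gamma$ for all $h,i$. In that case (3) gives
$$|x_{h,i}-v_{h,i}|\le2\eta J^2\le\delta/(4s).$$
The sum conditions in (4) then hold if and only if $v\in V$. For $v\in V$ we have $|v_h|^2=J+2\sum_i\binom{v_{h,i}}2$, so (3) also gives
$$\bigl|y_h-|v_h|^2\bigr|\le\frac{2s}{\eta}(\eta^2J^3+2\gamma)\le\delta.$$
Thus a point that satisfies (4) and is near some list $\delta$-represents that list, and the list belongs to $V$.

*2. System (a).* Let $\varphi_a(t)=(1+\eta)^at+\theta_a$, so that $\varphi_a(\theta_j)=\theta_{j+a}$. The sets are:

- the singleton $\{\varphi_a(t)\}$, for each variable $t$ and each $0\le a<A$;
- the constant set $\{\theta_{Ab}+\gamma,\ \theta_{Ab+1}-\gamma\}$, for each $0\le b\le B$.

Under (4), all values lie in $(-1,\theta_{2J}+1)$. We compose all these functions with the increasing affine map from that interval onto $(0,M)$. This does not affect disjointness, so we argue with the original values.

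Consider a variable $t$ at a separating point. If $t\notin[\theta_0,\theta_J]$, then (4) puts it within $\gamma$ of an endpoint. Otherwise $t\in[\theta_j,\theta_{j+1}]$ for some $j<J$. Put $b=\lceil j/A\rceil$ and $a=Ab-j$. The value $\varphi_a(t)$ lies in $[\theta_{Ab},\theta_{Ab+1}]$ and avoids the $b$th constant interval. It is therefore within $\gamma$ of $\theta_{Ab}$ or $\theta_{Ab+1}$. The slope of $\varphi_a$ is at least 1, so $t$ is within $\gamma$ of $\theta_j$ or $\theta_{j+1}$. Hence the point is near some list, and step 1 applies.

Conversely, for $v\in V$ put $x_{h,i}=\theta_{v_{h,i}}$. Then (4) holds. The constant intervals are pairwise disjoint and contain no $\theta_j$, so every singleton avoids them. The singletons are distinct affine functions, so an arbitrarily small perturbation makes their values distinct. This gives a separating point near $v$.

*3. System (b).* Put $\kappa=1/(J+2)$ and $\tau=\kappa\gamma$. Number the variables from 0 to $D-1$. For the variable $t$ with number $l$, put $o=l(J+1)$. Take the singleton $\{o+t+\frac12\}$ and the sets
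$$H_b=\{o+b+\kappa(\theta_{b-1}+\gamma-t),\ \ o+b+\kappa(\theta_b-\gamma-t)\},\qquad1\le b\le J.$$

If $t\in[\theta_{b-1}+2\gamma,\theta_b-2\gamma]$, the interval of $H_b$ contains $[o+b-\tau,o+b+\tau]$. A $\tau$-regular point is therefore near some list, and step 1 applies.

Conversely, let $t=\theta_j$. Then $H_b$ lies in $(o+b-1,o+b)$ for $b\le j$, and in $(o+b,o+b+1)$ for $b>j$. By (3), the singleton lies in the remaining interval $(o+j,o+j+1)$. Hence $x_{h,i}=\theta_{v_{h,i}}$ defines a regular point for each $v\in V$.

In both systems, every coefficient has length polynomial in $D$, $J$ and the length of $\delta$. □

**Proof of Theorem 12:**

*1. Parameters.* Put $s=\lceil20/\varepsilon\rceil$. By SETH, choose $k$ such that $k$-CNF satisfiability has no $O(2^{(1-\varepsilon/2)n})$ algorithm. We require $d_0\ge s^3$, and fix $d_0$ in step 4. Throughout, $m$ is sufficiently large.

Let $W=m^2/d$ in case (a), and $W=\max(d,m/d)$ in case (b). Then $\sqrt m\le W\le m^2$. Put $E=E(m)=d\log W$. The function $d$ either is eventually constant or tends to infinity by unit steps. Hence $E(m)\to\infty$ and $E(m+1)/E(m)\to1$.

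Put $G=\lfloor d/(s+2)\rfloor$ and $D=sG$. Then
$$(1-3/s)d\le D\le(1-1/s)d,\qquad D+G+1\le d,\qquad D+3\le d. \tag{5}$$
Consider a $k$-CNF formula with $n\le(1-5/s)E$ variables and no repeated clauses. In each case below we specify $J$ and use the precision $\delta=1/(4k(1+2sJ))$.

*2. Encoding assignments.* We pack Boolean variables into large digits, as is customary in reductions from SETH (Pătraşcu and Williams, 2010).

In case (a), use Proposition 11(a) with $A=\lfloor m/d\rfloor$ and $B=\lfloor m/(2s)\rfloor$. Then $J\ge W/(8s)$, and (5) gives $M+3=DA+B+4\le m$.

In case (b) with $d<\sqrt m$, use Proposition 11(b) with $J=\lfloor m/d\rfloor-1$. Then $J\ge W/2$, and (5) gives $M+3\le m$.

In both of these cases, put $\beta=\lfloor\log(J/s)\rfloor$. Read the Boolean variables from the $\beta$ lowest bits of the first $s-1$ entries of each block. There are enough bits, because $\beta=\log W-O(\log s)$ and therefore
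$$(s-1)G\beta\ge(1-4/s)d\beta\ge(1-5/s)E.$$
Every assignment comes from some $v\in V$. Indeed, choose the first $s-1$ entries of each block below $2^\beta$, and let the last entry complete the sum to $J$.

In case (b) with $d\ge\sqrt m$, use Proposition 8 and put $\beta=\lfloor\log D\rfloor$. Following Cygan et al. (2017), we guess how often each digit occurs. We build one instance for each nondecreasing map
$$\mu:\{0,\dots,D-1\}\to\{0,\dots,2^\beta-1\},$$
and read the Boolean variables from the bits of the images under $\mu$ of the entries of $v$. There are $D\beta\ge(1-5/s)E$ bits. Every sequence of digits is a rearrangement of a nondecreasing one, so every assignment comes from some $\mu$ and some permutation $v$. The number of maps $\mu$ is at most $4^D\le2^{E/s}$.

*3. Encoding clauses.* In each instance, every Boolean variable depends on one block. A clause therefore depends on a set $\Gamma$ of at most $k$ blocks. For every choice $(c_h)_{h\in\Gamma}$ of block values that falsifies the clause, add the side condition
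$$\sum_{h\in\Gamma}\Delta_{h,c_h}>\frac12.$$
At a point that $\delta$-represents $v$, (1) puts the left side within $1/4$ of the integer $\sum_{h\in\Gamma}|v_h-c_h|^2$. Such a point satisfies all the new conditions exactly when the assignment read from $v$ satisfies the formula.

Apply Proposition 4 to obtain $m$ classes in $\mathbb R^d$, which (5) permits. Use the $\tau$ of Proposition 11(b) with that system, and $\tau=1/8$ otherwise. By Propositions 4, 8 and 11, the formula is satisfiable if and only if one of the instances is PS in case (a), or LS in case (b).

There are at most $(2n+1)^k$ clauses, and each gives at most $(J+1)^{sk}$ conditions. Also $n\le2m^2$ and $J\le m^2$. Each instance thus has length and construction time at most $m^{c_0}$, where $c_0$ depends only on $s$ and $k$.

*4. Running time.* Take $d_0\ge\max(s^3,2sc_0C)$. Since $E\ge(d/2)\log m$, this gives $m^{c_0C}\le2^{E/s}$. An algorithm with the running time stated in the theorem would decide all the instances in total time
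$$O\bigl(2^{(1-\varepsilon+2/s)E}\bigr).$$

Given $n$, choose the least sufficiently large $m$ with $n\le(1-5/s)E(m)$. If $d$ is unbounded, finding $m$ takes time $m^{O(1)}=2^{o(E)}$. If $d$ is eventually constant, binary search finds it in time polynomial in $n$. By step 1, $E=(1+o(1))n/(1-5/s)$. Finally, $s\ge20/\varepsilon$ gives
$$\frac{1-\varepsilon+2/s}{1-5/s}<1-\frac\varepsilon2.$$
This contradicts the choice of $k$. □
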